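\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[The optimal dimension of online PCA]{Online matrix factorization with a frozen encoder\\ and the optimal dimension of randomized online PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online principal component analysis (PCA), each vector of a stream in $\R^d$ must be mapped to $\R^\ell$ before the next one is seen, and the outputs are judged by how well a single isometry maps them back to the data. In the published algorithms that compete with offline rank-$k$ PCA up to a factor $1+\eps$, the dimension $\ell$ is polynomial in $1/\eps$ and grows with the length and conditioning of the stream. We show that the optimal dimension for randomized algorithms is $\Theta(k\log(2\min\{1/\eps,d/k\}))$. The algorithm needs no prior information on the stream. In particular, $O(k\log(2d/k))$ dimensions suffice to match the offline error with no loss at all. The upper bound uses online matrix factorization in which the dictionary keeps moving while the encoder stays frozen at an earlier time. The lower bound uses a Markovian stream and conditioning on the distant past.
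\end{abstract}

\maketitle

\section{Introduction}

PCA is often a preprocessing step: the data are replaced by low-dimensional codes, which are passed to a method for clustering, regression or classification. Such methods depend on Euclidean geometry, so the codes should reproduce the data up to an isometry. When the data arrive in a stream and must be acted on at once, a code cannot be revised after it is written. One may then ask how many extra dimensions are needed to make up for not knowing the future.

Boutsidis, Garber, Karnin and Liberty \cite{BGKL} formalized this question as \emph{online PCA}. Write $X$ for the $d\times n$ data matrix and $\OPT_k$ for the squared error of its best rank-$k$ approximation. They obtained error $\OPT_k+\eps\|X\|_F^2$ in dimension $O(k/\eps^2)$ when $\|X\|_F$ is known. Karnin and Liberty \cite{KL} treated a spectral norm version. Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam \cite{BLVZ} gave a randomized algorithm with relative error $(1+\eps)\OPT_k$. Its dimension, like that of the refinement by Braverman et al.\ \cite[Thm.~1.5]{BDM}, is $O(k\eps^{-2}(\log n+\log\mathrm{cond})^4)$, where $\mathrm{cond}$ is a condition number of the stream. If the isometry is replaced by an arbitrary linear map, a random projection to $O(k/\eps)$ dimensions suffices \cite{Sarlos,CW}. All of these bounds are polynomial in $1/\eps$, and it has been open what dimension a randomized algorithm really needs.

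\subsection{Theoretical contribution}

Theorems \ref{thm:upper} and \ref{thm:lower} determine this dimension up to an absolute constant, for all $d$, $k$ and $\eps\in[0,1]$. The dependence on $1/\eps$ is logarithmic, and there is no dependence on the length or conditioning of the stream. The upper bound therefore also improves on the $O(k/\eps)$ bound for arbitrary linear decoders.

Our starting point is the analysis of online matrix factorization (OMF) for Markovian data by Lyu, Needell and Balzano \cite{LNB}. There the present state of the algorithm is correlated with the data it is about to process. Their remedy is to condition on a distant past, and they combine it with the fact that the dictionary moves slowly. The objective of online PCA is the surrogate loss of OMF restricted to isometric dictionaries, and a similar correlation arises: a stream can align its next vector with the latest movement of the dictionary.

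A worst-case stream offers nothing to condition on, so we build the distant past into the algorithm. Latent codes are computed by an encoder that was frozen earlier, while the dictionary continues to minimize the surrogate loss. An iterate stability bound that holds over every lag (Proposition \ref{prop:omf}) controls the resulting distortion, and a feedback rule restores the isometry. This captures the top $m$ components at a loss of $O(m\lambda_{m+1})$, where $\lambda_i$ is the $i$th eigenvalue of $XX^T$. We recover that loss by running a second coder on the residuals. In the lower bound, conditioning on the distant past of a Markov chain is used directly.

Several ingredients come from earlier work. The OMF recursion is due to Mairal et al.\ \cite{MBPS}, and its unconstrained form is recursive least squares, as in subspace tracking \cite{Yang}. The threshold rule in Subsection \ref{sub:threshold} is from \cite{BGKL}. The geometric weighting of nearby thresholds in Section \ref{sec:weak} is modeled on the way Awerbuch, Azar, Fiat and Leighton \cite{AAFL} pick a winner among competing counters.

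\section{Background}

\subsection{Online PCA}

A \emph{coder of dimension $\ell$} receives $x_1,x_2,\dots\in\R^d$ and outputs $y_t\in\R^\ell$ as a function of $x_1,\dots,x_t$ and its own randomness. Let $X=[x_1,\dots,x_n]$ and $Y=[y_1,\dots,y_n]$. For $\ell\le d$, the error is
\[
\err(X,Y)=\min\big\{\|X-\Phi Y\|_F^2 \,:\, \Phi\in\R^{d\times \ell},\ \Phi^T\Phi=I\big\}.
\]
The minimum of this quantity over all $Y\in\R^{k\times n}$ is $\OPT_k(X)$, and offline PCA attains it.

\subsection{Algorithm for online matrix factorization}

Given data $x_s$ and latent codes $h_s$, the scheme of \cite{MBPS,LNB} chooses the dictionary $W$ to minimize the surrogate loss $\sum_s|x_s-Wh_s|^2$. Without constraints, the minimizer satisfies $WA=\sum_sx_sh_s^T$, where $A=\sum_sh_sh_s^T$. If $A\succ0$, a new pair $(x,h)$ produces the update
\begin{equation}\label{eq:omf}
e=x-Wh,\qquad A'=A+hh^T,\qquad b=(A')^{-1}h,\qquad W'=W+eb^T .
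\end{equation}
We put $\omega=(1+h^TA^{-1}h)^{-1}$ and call $\sqrt\omega\,e$ the \emph{residual} of the update.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $W^+$ is the pseudoinverse of $W$. A \emph{contraction} is a matrix of operator norm at most one. The eigenvalues of $XX^T$ are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, continued by zeros. We set
\[
\Lambda_j(X)=\sum_{i\le j}\lambda_i(X),\qquad \OPT_j(X)=\|X\|_F^2-\Lambda_j(X).
\]
The orthogonal complement of the columns of $U$ is $U^\perp$. The constants in $O(\cdot)$ and $\lesssim$ are absolute, and $c>0$ is an absolute constant that may change from line to line.

\section{Preliminary discussions}

The statements in this section are proved in Appendix \ref{app}.

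\subsection{The gain of a code}

For any $\ell$, define the \emph{gain}
\[
G(X,Y)=2\|XY^T\|_*-\|Y\|_F^2 .
\]

\begin{prop}\label{prop:gain}
The following hold.
\begin{description}
\item[(i)] $G(X,Y)$ is the maximum of $2\langle X,\Phi Y\rangle-\|Y\|_F^2$ over contractions $\Phi$. If $\ell\le d$, then $\err(X,Y)=\|X\|_F^2-G(X,Y)$.
\item[(ii)] If $Y$ is obtained by stacking $r^{-1/2}Y_1,\dots,r^{-1/2}Y_r$, then $G(X,Y)\ge r^{-1}\sum_iG(X,Y_i)$.
\item[(iii)] $G(X,Y)\ge G([X,X'],[Y,Y'])-\|X'\|_F^2$ for any additional columns $X',Y'$.
\item[(iv)] Replace each $x_t$ by $r_t$ copies of $r_t^{-1/2}x_t$, called \emph{pieces}. Given codes for the pieces, let $y_t$ be $r_t^{-1/2}$ times the sum of the codes of the pieces of $x_t$. Passing from the pieces to $(X,Y)$ preserves $XX^T$ and $XY^T$, and does not increase $\|Y\|_F$ or $\|Y\|_{\op}$.
\end{description}
\end{prop}

By (iv), a coder may split each arriving vector into pieces as short as it likes. By (iii), it may insert fictitious data at a cost equal to their squared norm.

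\subsection{Surrogate minimization and iterate stability}

\begin{prop}\label{prop:omf}
The update \eqref{eq:omf} has the following properties.
\begin{description}
\item[(i)] $WAW^T+xx^T=W'A'(W')^T+\omega ee^T$.
\item[(ii)] $b=\omega A^{-1}h$ and $bb^T=\omega\,(A^{-1}-(A')^{-1})$.
\item[(iii)] Suppose that successive updates lead from $(W_s,A_s)$ to $(W_t,A_t)$, and let $R$ be the matrix of their residuals. Then
\[
(W_t-W_s)^T(W_t-W_s)\preceq\|R\|_{\op}^2\,A_s^{-1}.
\]
\end{description}
\end{prop}

Part (iii) takes the place of the one-step iterate stability bound in \cite{MBPS,LNB}. It depends on the lag $t-s$ only through $\|R\|_{\op}$, which the next rule keeps bounded.

\subsection{The threshold rule}\label{sub:threshold}

Fix $\theta,\eta>0$. Start with $C=0$ and a matrix $U$ with orthonormal columns, possibly none. At each step, receive $r\in U^\perp$ with $|r|^2\le\eta$ and add $rr^T$ to $C$. If the compression of $C$ to $U^\perp$ now has an eigenvalue at least $\theta$, append a top unit eigenvector of that compression to $U$. We call the appended vector a \emph{pick}.

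\begin{prop}\label{prop:threshold}
After each step, $\|C\|_{\op}\le\theta+\eta$, and every pick made so far is an eigenvector of $C$ with eigenvalue at least $\theta$.
\end{prop}

\subsection{Gaussian sketches}

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ have $\ell_0$ rows and independent $N(0,1/\ell_0)$ entries. Let $\tilde Y$, $B$ and $\Phi$ be fixed matrices.
\begin{description}
\item[(i)] Each of the bounds $\|\Gamma\tilde Y\|_F\le2\|\tilde Y\|_F$ and $\|\Gamma\tilde Y\|_{\op}\le2\|\tilde Y\|_{\op}+\ell_0^{-1/2}\|\tilde Y\|_F$ fails with probability at most $e^{-\ell_0/2}$.
\item[(ii)] If $\Phi$ is a contraction with $\|\Phi\|_F^2\le\ell_0$, then for $u>0$,
\[
\P\big(\|B\Gamma^T\|_*<\tfrac12\langle B,\Phi\rangle-u\big)\le\exp\big(-\ell_0u^2/(2\|B\|_F^2)\big).
\]
\end{description}
\end{lemma}

\section{Statement of main results}

\subsection{Setup and assumptions}

Fix integers $1\le k\le d$ and $\eps\in[0,1]$. Put
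\[
\mu=\min\{1/\eps,\ d/k\},
\]
with $1/0=\infty$. The coder knows $d$, $k$ and $\eps$. Our only assumption on the stream is that it is chosen independently of the randomness of the coder.

\subsection{Statement of main results}

\begin{theorem}\label{thm:upper}
There is a randomized coder of dimension $\ell\le d$ with $\ell=O(k\log(2\mu))$ such that, for every $n$ and every $X\in\R^{d\times n}$,
\[
\P\big(\err(X,Y)\le(1+\eps)\OPT_k(X)\big)\ge1-(2\mu)^{-k}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that a coder of dimension $\ell\le d$ satisfies $\err(X,Y)\le(1+\eps)\OPT_k(X)$ with probability at least $1/2$ for every $X$. Then $\ell\ge ck\log(2\mu)$. If $\mu\ge64$, the same conclusion follows from the weaker guarantee $\err(X,Y)\le\OPT_k(X)+\eps\|X\|_F^2$, even when $n$ and $\|X\|_F$ are known in advance.
\end{theorem}

Thus for $\mu\ge64$ the additive problem of \cite{BGKL} and the relative problem have optimal dimensions of the same order. These results concern the dimension only. The constant in Theorem \ref{thm:upper} is very large, and we make no claim about running time.

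\begin{remark}
The assumption on the stream is needed. Suppose $k\le\ell<d$. An adversary who sees the codes can choose a unit vector $x_t\in\R^{\ell+1}$ orthogonal to the columns of $\sum_{s<t}x_sy_s^T$. Then $\|XY^T\|_F=\|Y\|_F$, so $G(X,Y)\le\ell$, whereas $\Lambda_k(X)\ge kn/(\ell+1)$. Letting $n\to\infty$ forces $\eps\ge k/(\ell+1)$.
\end{remark}

\section{Capturing a constant fraction of the top components}\label{sec:weak}

In this section we construct the coder that will be applied to residuals. Fix integers $K,J\ge1$ and put
\begin{equation}\label{eq:delta}
\ell_0=14JK,\qquad \delta=\begin{cases}2^{-J}&\text{if }2^JK<d,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\begin{prop}\label{prop:weak}
There is a coder of dimension $\ell_0$ with the following property. For every fixed stream $X$ there is a deterministic number $a\ge\Lambda_K(X)/8$ such that:
\begin{description}
\item[(i)] With probability at least $1-2e^{-c\ell_0}$, we have $\|Y\|_F^2\le4a$ and $\|XY^T\|_*\ge(a-\delta\|X\|_F^2)/48$.
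\item[(ii)] With probability at least $1-e^{-\ell_0/2}$, we have $\|Y\|_{\op}\le7\|X\|_{\op}$.
\end{description}
\end{prop}

\begin{algo}\label{alg:weak}
Output zero until the first nonzero input $x$, and then set the \emph{scale} $\sigma=|x|^2/K$. Split each arriving vector into pieces of squared norm at most $\eta=\sigma/(12J)$. The pieces are grouped into consecutive \emph{segments} as follows.
\begin{description}
\item[(i)] In each segment, run $J$ fresh copies of the threshold rule, with initially empty matrices $U_j$ and thresholds
\[
\theta_j=\frac\sigma2\Big(1-\frac j{2J}\Big),\qquad 1\le j\le J .
\]
For a piece $x$, copy $j$ computes $z_j=U_jU_j^Tx$ and then receives $x-z_j$.
\item[(ii)] The \emph{long code} of the piece is $\tilde y=(2^{-j/2}z_j)_{j\le J}$, written in $dJ$ coordinates reserved for the segment. Its code is $\Gamma\tilde y$, where $\Gamma$ is as in Lemma \ref{lem:gauss} and its columns are drawn when first needed.
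\item[(iii)] Let $S$ and $Z_j$ collect the vectors $x$ and $z_j$ of the current segment. Put $\beta_j=\|SZ_j^T\|_*$ and $\beta=\sum_j2^{-j}\beta_j$. End the segment and double $\sigma$ as soon as
\[
\text{(a) }\ \beta\ge K\sigma/12,\qquad\text{or}\qquad\text{(b) }\ \delta\|S\|_F^2\ge K\sigma .
\]
\end{description}
\end{algo}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:weak}}]
If $X=0$, take $a=0$. Otherwise, by Proposition \ref{prop:gain} (iv), we may regard $X$ as the stream of pieces. The matrix $\tilde Y$ of long codes is deterministic.

\emph{Bounds within a segment.} Consider a segment of scale $\sigma$. Let $C_j=(S-Z_j)(S-Z_j)^T$, and let $q_j$ be the number of picks of copy $j$. Since $\|Z_j\|_F^2=\tr(SZ_j^T)\le\beta_j$,
\begin{equation}\label{eq:nuc}
\|SS^T-C_j\|_*=\|SZ_j^T+Z_jS^T-Z_jZ_j^T\|_*\le3\beta_j .
\end{equation}
Proposition \ref{prop:threshold} gives $\|C_j\|_{\op}\le\theta_j+\eta\le\sigma/2$. Hence
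\[
\Lambda_K(S)\le K\sigma/2+3\beta_1\le K\sigma/2+6\beta,
\]
which is less than $K\sigma$ while the segment has not ended. In particular, the first segment ends no later than the last piece of the first nonzero input. One piece increases $\beta$ and $\Lambda_K(S)$ by at most $\eta$. So at all times in the segment, including its end,
\begin{equation}\label{eq:segment}
\sum_j2^{-j}\|Z_j\|_F^2\le\beta\le K\sigma/6,\qquad \Lambda_K(S)\le2K\sigma .
\end{equation}

Next we compare neighboring thresholds. For $j<J$, Proposition \ref{prop:threshold} and \eqref{eq:nuc} yield
\[
\frac{\sigma q_j}{6J}=q_j(\theta_j-\theta_{j+1}-\eta)\le\tr\big(U_j^T(C_j-C_{j+1})U_j\big)\le3(\beta_j+\beta_{j+1}).
\]
Also $q_J\le5\cdot2^JK$. This follows from $q_J\le d$ when $\delta=0$, and from $q_J\sigma/4\le\tr C_J\le\|S\|_F^2\le2^JK\sigma+\eta$ otherwise. Therefore
\begin{equation}\label{eq:picks}
\sum_j2^{-j}q_j\le\frac{6J}{\sigma}\cdot9\beta+5K\le\ell_0 .
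\end{equation}

\emph{Proof of (i).} Let $\sigma$ now be the scale of the last completed segment, and set $a=K\sigma$. The scales of all segments sum to at most $4\sigma$. So \eqref{eq:segment} gives $\Lambda_K(X)\le8a$ and $\|\tilde Y\|_F^2\le a$. The bound on $\|Y\|_F$ follows from Lemma \ref{lem:gauss} (i).

If that segment ended by (b), then $a\le\delta\|X\|_F^2$ and the second bound is trivial. Suppose it ended by (a). Choose partial isometries $\Phi_j$ of rank at most $q_j$ with $\langle S,\Phi_jZ_j\rangle=\beta_j$. Let $\Phi$ equal $[2^{-1/2}\Phi_1,\dots,2^{-J/2}\Phi_J]$ on the coordinates of this segment, and zero on the others. Then $\Phi\Phi^T\preceq I$, and $\|\Phi\|_F^2\le\ell_0$ by \eqref{eq:picks}. The matrix $B=X\tilde Y^T$ satisfies
\[
\langle B,\Phi\rangle=\beta\ge a/12,\qquad \|B\|_F^2\le\|X\|_{\op}^2\|\tilde Y\|_F^2\le8a^2 .
\]
Now apply Lemma \ref{lem:gauss} (ii) with $u=a/48$.

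\emph{Proof of (ii).} Long codes vanish in a segment without picks. At the first pick of a segment we have $C_j=SS^T$, so its scale is at most $4\|X\|_{\op}^2$. The scales of the segments with picks thus sum to at most $8\|X\|_{\op}^2$. Over these segments, the matrix of vectors $x-z_j$ has squared operator norm at most $4\|X\|_{\op}^2$, for each $j$. It follows that $\|\tilde Y\|_{\op}\le3\|X\|_{\op}$. By \eqref{eq:segment}, we also have $\|\tilde Y\|_F^2\le\frac86K\|X\|_{\op}^2\le\ell_0\|X\|_{\op}^2$. Lemma \ref{lem:gauss} (i) gives the assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We keep the notation \eqref{eq:delta}. The theorem will follow by averaging the next result over a bounded number of values of $m$.

\begin{prop}\label{prop:main}
There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. For every $m\ge1$ there is a coder of dimension $O(m)+\ell_0$ such that, for each fixed $X$, with probability at least $1-O(e^{-c\ell_0})$,
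\[
G(X,Y)\ge(1-c_1)\Lambda_m(X)+c_1\Lambda_K(X)-C_1m\lambda_{m+1}(X)-\delta\,\OPT_m(X).
\]
\end{prop}

\subsection{Preliminary bounds}

The coder will maintain a dictionary $W$ for the data and a dictionary $V$ for its own outputs, with common latent codes. The two differ by an isometry exactly when $V^TV=W^TW$. The following two lemmas measure and correct a failure of this equation. Their proofs are in Appendix \ref{app}.

For $A\succ0$ and symmetric $D$, let $\Omega$ be the symmetric solution of $\Omega A^{-1}+A^{-1}\Omega=D$. Define
\[
F_A(D)=\Omega A^{-1},\qquad \|D\|_A=\|F_A(D)A^{1/2}\|_F .
\]
The map $F_A$ is linear, and $F_A(D)+F_A(D)^T=D$.

\begin{lemma}\label{lem:half}
If $F+F^T=D$, then $\|D\|_A\le\|FA^{1/2}\|_F$. If $0\preceq D\preceq2\tau A^{-1}$, then $\|D\|_A^2\le\tau^2\tr A^{-1}$ and $|F_A(D)h|\le\tau|A^{-1}h|$ for every $h$.
\end{lemma}

\begin{lemma}\label{lem:realize}
Suppose that $V^TV\succeq I/4$ and $V^TV+F+F^T\succeq I/4$. Then there is a matrix $Q$ with $\|Q\|_{\op}\le2$ such that
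\[
(V+QF)^T(V+QF)=V^TV+F+F^T .
\]
\end{lemma}

\subsection{The algorithm}

Let $\kappa=10^7$ and $p=40\kappa m$. Let $\gamma\in(0,1]$ be an absolute constant to be chosen later. Codes lie in $\R^p\oplus\R^{\ell_0}$. The state of the coder consists of:
\begin{itemize}
\item a \emph{level} $\tau>0$ and a $d\times d$ matrix $C$;
\item two $d\times q$ matrices $U$ and $W$, where $U$ has orthonormal columns;
\item two symmetric $q\times q$ matrices $A\succ0$ and $D$;
\item a $(p+\ell_0)\times q$ matrix $V$, with upper block $V_1$ and lower block $V_2$.
\end{itemize}
The number $q$ varies and may be zero. Between the rounds defined below, we will have
\begin{equation}\label{eq:invariant}
V^TV=W^TW-D .
\end{equation}

A \emph{step} on a vector $x$ computes
\[
h=(U^TW)^{-1}U^Tx,\qquad g=F_A(D)h,
\]
performs the update \eqref{eq:omf}, and sets
\begin{equation}\label{eq:step}
C'=C+\omega ee^T,\qquad D'=D+(W')^TW'-W^TW-gb^T-bg^T .
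\end{equation}
Since $U^Te=0$, a step does not change $U^TW$. Thus the encoder $x\mapsto h$ stays frozen until $U$ changes, although $W$ keeps moving.

\begin{algo}\label{alg:main}
While the data have rank at most $m$, output their coordinates in a Gram--Schmidt basis, as vectors in $\R^p\oplus0$. Suppose $x_t$ is the first vector to raise the rank above $m$. Let $U=W$ be the basis of the earlier data, and let $V$ consist of the corresponding coordinate vectors. Set $A=\sum_{s<t}U^Tx_sx_s^TU$, $D=0$ and $\tau=\lambda_{m+1}([x_1,\dots,x_t])$.

For this and every later $x_t$, first perform phase changes until $\tau\ge4\lambda_{m+1}([x_1,\dots,x_t])$. Then split $x_t$ into pieces of squared norm at most $\tau/2$, and run one round for each piece.

\smallskip
\noindent\emph{Round for a piece $x$.}
\begin{description}
\item[(R1)] Take a step on $x$. Pass its residual $\sqrt\omega\,e$ to a single running copy of Algorithm \ref{alg:weak}, which returns $y'$. Set $\nu_2=\gamma y'/\sqrt\omega$. If $\|V_2+\nu_2b^T\|_{\op}>1/2$, reset $\nu_2=0$ and call the round \emph{clipped}. Put $g^\circ=(V_2+\frac12\nu_2b^T)^T\nu_2$.
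\item[(R2)] While $\|F_A(D)\|_{\op}>1/8$, choose a top right singular vector $h$ of $F_A(D)$ with $|h|^2=\tau$, and take a step on the fictitious vector $Wh$. We call this vector a \emph{filler}. For these steps, $e=0$, and we put $\nu_2=0$ and $g^\circ=0$.
\item[(R3)] Let $F=\sum(g-g^\circ)b^T$, summed over the steps of the round. Let $Q$ be given by Lemma \ref{lem:realize} for $V_1$ and $F$. For each step in order, put $\nu=(Q(g-g^\circ),\nu_2)$, assign it the code $y=Vh+\nu$, and replace $V$ by $V+\nu b^T$. The code of the first step is the code of the piece.
\item[(R4)] If the threshold rule with $\theta=\tau$ calls for a pick $u$, append $u$ to both $U$ and $W$. Replace $A$ by $\operatorname{diag}(A,\kappa\tau)$ and $D$ by $\operatorname{diag}(D,0)$. Append to $V$ a column $v\in\R^p\oplus0$ that preserves \eqref{eq:invariant}. We regard this as inserting a fictitious vector $\sqrt{\kappa\tau}\,u$, called a \emph{seed}, with code $\sqrt{\kappa\tau}\,v$.
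\end{description}

\noindent\emph{Phase change.} Multiply $\tau$ by $4$. Let the new $U$ consist of orthonormal eigenvectors of $WAW^T$ for all eigenvalues that are at least $\kappa\tau$, and put $T=W^+U$. Choose an orthogonal matrix $O$ with $\operatorname{rank}(O-I)\le2p$ that maps the range of $VT$ into $\R^p\oplus0$. Let the new $A$ be the diagonal matrix of the retained eigenvalues, and set
\[
W\leftarrow U,\qquad D\leftarrow T^TDT,\qquad V\leftarrow OVT,\qquad C\leftarrow0 .
\]
\end{algo}

The matrix $O$ is only a change of coordinates in the code space. The coder undoes all such changes before it outputs a code. Equivalently, since the gain is invariant under a common rotation, we may imagine that $O$ is applied to all earlier codes.

The variables $\tau,C,U,W,A,D$ evolve deterministically and without reference to $V$. In particular, Algorithm \ref{alg:weak} receives a fixed stream.

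\subsection{Stability of the dictionary}

A \emph{phase} is the period from one phase change to the next. It may contain no rounds. When we study a phase up to a given moment, we pad $\Theta:=W-U$, $D$, $h$, $b$ and $g$ with zeros for the picks still to come, and we pad $A$ with diagonal entries $\kappa\tau$. After padding, picks do not change $\Theta$, $D$ or $A$. The matrix $F_A(D)$ is just padded with zeros, and a step changes $\Theta$ by $eb^T$.

\begin{lemma}\label{lem:basic}
Throughout a phase, $A\succeq\kappa\tau I$, $\|C\|_{\op}\le2\tau$ and $\|\Theta\|_{\op}\le1/10$, and every step has $\omega\ge1/2$. For any two moments $s\le t$ of the phase,
\begin{equation}\label{eq:stability}
(\Theta_t-\Theta_s)^T(\Theta_t-\Theta_s)\preceq2\tau A_s^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $A$ holds by construction. For the rest, use induction on the steps, starting from $\Theta=0$ and $C=0$. If $\|\Theta\|_{\op}\le1/10$, then $U^TW=I+U^T\Theta$ is invertible and $|h|\le\frac{10}9|x|$. Since $e=(I-UU^T)(x-\Theta h)$, we also have $|e|\le\frac{10}9|x|$. So $|h|^2,|e|^2\le\tau$ for a piece, and the same is true for a filler.

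This gives $\omega\ge1/2$, and Proposition \ref{prop:threshold} gives $\|C\|_{\op}\le2\tau$ after the step. Proposition \ref{prop:omf} (iii) then yields \eqref{eq:stability}. Taking $s$ to be the start of the phase gives $\|\Theta\|_{\op}^2\le2/\kappa\le1/100$.
\end{proof}

The next lemma is the main estimate. Its bounds do not depend on how much data arrives during the phase.

\begin{lemma}\label{lem:tracking}
The loop \textup{(R2)} always terminates, and $q<p$ at all times. In a phase of level $\tau$, with $\zeta=p\tau/\kappa$,
\[
\|D\|_A\le16\sqrt\zeta,\qquad \sum_{\textup{steps}}|g|^2\le600\,\zeta,\qquad \sum_{\textup{fillers}}|x|^2\le p\tau/200 .
\]
\end{lemma}

\begin{proof}
We first prove the three estimates up to any moment by which $q$ has not exceeded $p$. We use induction on the phases, with the hypothesis that $\|D\|_A\le9\sqrt\zeta$ at the start of the phase. This holds in the first phase, where $D=0$.

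\emph{Comparison with a fixed dictionary.} Fix a moment of the phase. Let $\Theta_*$ be the value of $\Theta$ at that moment, and put $\Delta=\Theta-\Theta_*$ at the earlier moments. By \eqref{eq:stability}, $0\preceq\Delta^T\Delta\preceq2\tau A^{-1}$. Since $\tr A^{-1}\le p/(\kappa\tau)$, Lemma \ref{lem:half} gives
\begin{equation}\label{eq:pert}
\|\Delta^T\Delta\|_A\le\sqrt\zeta .
\end{equation}
For each step, set $\pi=F_A(\Delta^T\Delta)h$ and $f=\Theta_*^Te$, where $A$ and $\Delta$ are taken before the step. Proposition \ref{prop:omf} (ii) and $\omega\ge1/2$ show that $\sum|A^{-1}h|^2\le2p/(\kappa\tau)$. Also $\sum ee^T\preceq4\tau I$, and $\|\Theta_*\|_F^2\le2p/\kappa$ by \eqref{eq:stability}. With Lemma \ref{lem:half}, we get
\begin{equation}\label{eq:fpi}
\sum|\pi|^2\le2\zeta,\qquad \sum|f|^2\le8\zeta .
\end{equation}

\emph{A potential.} Let $\tilde D=D-\Delta^T\Delta$. Because $U^Te=0$, a step changes $W^TW$ and $\Theta^T\Theta$ by the same amount. Moreover,
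\[
\Theta^T\Theta-\Delta^T\Delta=\Theta_*^T\Theta+\Theta^T\Theta_*-\Theta_*^T\Theta_* .
\]
So \eqref{eq:step} becomes $\tilde D'=\tilde D+(f-g)b^T+b(f-g)^T$. Put $\tilde F=F_A(\tilde D)$, so that $\tilde Fh=g-\pi$. Using Lemma \ref{lem:half}, $A'b=h$ and $b^TA'b=1-\omega$, we obtain
\begin{align*}
\|\tilde D'\|_{A'}^2&\le\big\|(\tilde F+(f-g)b^T)(A')^{1/2}\big\|_F^2\\
&=\|\tilde D\|_A^2+|\tilde Fh|^2+2(f-g)^T\tilde Fh+(1-\omega)|f-g|^2\\
&=\|\tilde D\|_A^2+|f-\pi|^2-\omega|f-g|^2 .
\end{align*}
At the start of the phase, $\|\tilde D\|_A\le10\sqrt\zeta$ by \eqref{eq:pert}. At the chosen moment, $\tilde D=D$. Summing over the steps and using \eqref{eq:fpi} gives
\[
\|D\|_A^2+\tfrac12\sum|f-g|^2\le118\,\zeta .
\]
Together with \eqref{eq:fpi}, this proves the first two estimates.

A filler has $|g|>|h|/8$ and $|x|\le1.1|h|$. So the squared norms of the fillers sum to at most $1.21\cdot64\cdot600\,\zeta\le p\tau/200$. Each filler has $|g|^2>\tau/64$, so (R2) terminates.

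At a phase change, $\|T\|_{\op}\le10/9$. Since $A=W^+(WAW^T)(W^+)^T$, we have $TA_{\rm new}T^T\preceq A$. Apply Lemma \ref{lem:half} with $F=T^TF_A(D)T$. This gives
\[
\|D_{\rm new}\|_{A_{\rm new}}\le\tfrac{10}9\|D\|_A\le18\sqrt\zeta=9\sqrt{\zeta_{\rm new}},
\]
which closes the induction.

\emph{Columns retained at a phase change.} Consider a change from level $\tau$ to level $4\tau$. By Proposition \ref{prop:omf} (i), $WAW^T\preceq M_{\rm real}+M_{\rm seed}+M_{\rm fill}$. Here the three matrices are the sums of $xx^T$ over all real data, seeds and fillers processed so far. The $(m+1)$st eigenvalue of $M_{\rm real}$ is at most $\tau/4$. Summing over the phases gives $M_{\rm seed}\preceq\frac43\kappa\tau I$ and $\tr M_{\rm fill}\le p\tau/100$. By Weyl's inequality, if $m+i$ eigenvalues of $WAW^T$ are at least $4\kappa\tau$, then $i$ eigenvalues of $M_{\rm fill}$ are at least $\tau$. So a phase starts with at most $m+p/100$ columns.

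\emph{Picks within a phase.} Consider a phase up to a given moment. Let $\Pi$ project onto the span of the initial columns of $U$ and $m$ top eigenvectors of $M_{\rm real}$ at that moment. The picks are orthonormal and orthogonal to the initial columns, so $\sum_u|\Pi u|^2\le m$.

Now let $M_{\rm fill}$ count only the fillers of this phase. When $u$ is picked, Proposition \ref{prop:omf} (i) gives
\[
C\preceq N_0+\kappa\tau\sum_{u'}u'(u')^T+M_{\rm real}+M_{\rm fill},
\]
where $N_0$ is the initial value of $WAW^T$ and $u'$ runs over the earlier picks of the phase. The vector $w=u-\Pi u$ satisfies $N_0w=0$, $w^Tu'=-(\Pi u)^Tu'$ and $w^TM_{\rm real}w\le\tau/4$. Hence
\[
\sqrt\tau\le|C^{1/2}u|\le|C^{1/2}\Pi u|+|C^{1/2}w|\le\big(\sqrt{2\tau}+\sqrt{\kappa\tau}\big)|\Pi u|+\tfrac12\sqrt\tau+|M_{\rm fill}^{1/2}w| .
\]
It follows that $\tau/4\le8\kappa\tau|\Pi u|^2+2|M_{\rm fill}^{1/2}(I-\Pi)u|^2$. Summing over the picks bounds their number by $32\kappa m+p/25$.

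Thus $q\le m+p/100+32\kappa m+p/25<p$ at every moment by which $q$ has not exceeded $p$. Since $q$ increases by one at a time, it never reaches $p$.
\end{proof}

We next check that the codes are well defined.

\begin{lemma}\label{lem:codes}
All operations on $V$ in Algorithm \ref{alg:main} can be carried out. Between rounds, \eqref{eq:invariant} holds, $\frac12I\preceq V^TV\preceq2I$ and $\|V_2\|_{\op}\le\frac12$. Every step satisfies $|\nu|^2\le8|g|^2+3|\nu_2|^2$.
\end{lemma}

\begin{proof}
After (R2) we have $\|D\|_{\op}\le1/4$ and $0.81I\preceq W^TW\preceq1.21I$, and (R4) preserves these bounds. After a phase change, $W^TW=I$ and $\|D\|_{\op}\le(10/9)^2/4<1/3$. Further phase changes with no round in between have $\|T\|_{\op}\le1$. Hence $\frac12I\preceq W^TW-D\preceq2I$ at all these times. Each phase starts with $V_2=0$, and clipping keeps $\|V_2\|_{\op}\le1/2$. So the matrix
\[
\Sigma=W^TW-D-V_2^TV_2
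\]
satisfies $\Sigma\succeq I/4$ at the start and end of each round. Equation \eqref{eq:invariant} says that $V_1^TV_1=\Sigma$.

A step changes $W^TW-D$ by $gb^T+bg^T$, and it changes $V_2^TV_2$ by $g^\circ b^T+b(g^\circ)^T$. So the steps of a round change $\Sigma$ by $F+F^T$. Lemma \ref{lem:realize} therefore applies, and (R3) restores \eqref{eq:invariant}.

In (R4), the enlarged $\Sigma$ is positive definite, has size less than $p$, and has leading block $V_1^TV_1$. So the required column exists. A phase change preserves \eqref{eq:invariant} because $WT=U$. The matrix $O$ can be chosen to act only on the span of $\R^p\oplus0$ and the range of $VT$, which has dimension at most $2p$. Finally, $|g^\circ|\le|\nu_2|/2$ and $\|Q\|_{\op}\le2$ give the bound on $|\nu|$.
\end{proof}

\subsection{The gain of the combined code}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}}]
If $X$ has rank at most $m$, the code is exact and $G(X,Y)=\|X\|_F^2$. Assume otherwise, and let $\tau,W,V,A,D$ denote final values. Then $\tau\le16\lambda_{m+1}(X)$. We will use $p\lesssim m$ and the geometric growth of the levels throughout. Until $\gamma$ is fixed, implicit constants do not depend on it.

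Let $R$ and $\Xi$ have columns $\sqrt\omega\,e$ and $\sqrt\omega\,\nu$, over all steps. Let $Y'$ collect the outputs of Algorithm \ref{alg:weak}, with zero columns for fillers. By Lemma \ref{lem:basic}, the part of $R$ up to the end of a phase of level $\tau'$ has operator norm at most $2\sqrt{\tau'}$. Lemmas \ref{lem:tracking} and \ref{lem:codes} give
\begin{equation}\label{eq:Xi}
\|\Xi\|_F^2\lesssim m\tau+\gamma^2\|Y'\|_F^2 .
\end{equation}

\emph{Decomposition of the second moments.} Let $\bar X$ consist of the initial data, the pieces, the fillers and the seeds. Let $\bar Y$ consist of their codes in the final coordinates, and let $\hat\Xi$ be $\Xi$ in the final coordinates. By (R3), each step is an update \eqref{eq:omf} of the stacked dictionary $\binom WV$ with the stacked vector $\binom xy$. Proposition \ref{prop:omf} (i) yields
\begin{equation}\label{eq:joint}
\binom{\bar X}{\bar Y}\binom{\bar X}{\bar Y}^{T}=\binom WVA\binom WV^{T}+\binom R{\hat\Xi}\binom R{\hat\Xi}^{T}+P,
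\end{equation}
where $P\succeq0$ collects the terms dropped at phase changes.

A dropped eigenpair $(\lambda,u)$ contributes $\lambda(1+|VW^+u|^2)\lesssim\lambda$ to $\tr P$, with $V,W$ taken at that change. Each change drops fewer than $p$ pairs, and each has $\lambda$ less than $\kappa$ times the new level. So $\tr P\lesssim m\tau$. The squared norms of the seeds and fillers also sum to $O(m\tau)$. By Proposition \ref{prop:gain} (iii)--(iv),
\begin{equation}\label{eq:G1}
G(X,Y)\ge2\|WAV^T+R\hat\Xi^T\|_*-\tr(VAV^T)-\|\Xi\|_F^2-O(m\tau).
\end{equation}

Mirsky's inequality \cite{Mirsky} states that $\|B-B'\|_*\ge\sum_i|s_i(B)-s_i(B')|$, where $s_i$ denotes the $i$th largest singular value. The matrix $WAV^T$ has rank at most $p$, and $\sum_{i\le p}s_i(R\hat\Xi^T)\le\sqrt p\,\|R\|_{\op}\|\Xi\|_F$. Hence
\begin{equation}\label{eq:G2}
\|WAV^T+R\hat\Xi^T\|_*\ge\|WAV^T\|_*+\|R\hat\Xi^T\|_*-4\sqrt{p\tau}\,\|\Xi\|_F .
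\end{equation}

\emph{The dictionary term.} Write $N=WAW^T$. By \eqref{eq:invariant} and Lemma \ref{lem:realize}, there is $\hat V=V+QF_A(D)$ with $\|Q\|_{\op}\le2$ and $\hat V^T\hat V=W^TW$. So $\Phi^TW=\hat V$ for a partial isometry $\Phi$. Testing the nuclear norm against $\Phi$ and using Lemma \ref{lem:tracking}, we get
\begin{equation}\label{eq:G3}
\begin{aligned}
2\|WAV^T\|_*-\tr(VAV^T)&\ge\|\hat VA^{1/2}\|_F^2-\|(\hat V-V)A^{1/2}\|_F^2\\
&\ge\tr N-4\|D\|_A^2\ge\tr N-O(m\tau).
\end{aligned}
\end{equation}

\emph{The residual term.} Pass from $R\Xi^T$ to $R\hat\Xi^T$ by applying the changes of coordinates one at a time. The change that ends a phase of level $\tau'$ adds a matrix of rank at most $2p$ and Frobenius norm at most $4\sqrt{\tau'}\|\Xi\|_F$. So
\[
\|R\hat\Xi^T-R\Xi^T\|_*\lesssim\sqrt{p\tau}\,\|\Xi\|_F .
\]
The lower block of $\Xi$ is $\gamma Y''$, where $Y''$ is $Y'$ with the columns of clipped rounds set to zero. Thus $\|R\Xi^T\|_*\ge\gamma\|R(Y'')^T\|_*$.

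The stream $R$ and its phases are deterministic. Apply Proposition \ref{prop:weak} (i) to all of $R$. Apply Proposition \ref{prop:weak} (ii) to the prefixes that end with each of the last $\ell_0$ phases, or with every phase if there are fewer. All these bounds hold with probability at least $1-2e^{-c\ell_0}-\ell_0e^{-\ell_0/2}$, and we work on this event.

In one of these phases, say of level $\tau'$, the relevant part of $Y'$ has operator norm at most $14\sqrt{\tau'}$. Proposition \ref{prop:omf} (iii), applied to $V_2$, shows that the unclipped updates keep $\|V_2\|_{\op}\le14\gamma/\sqrt\kappa<1/2$. So only earlier phases contain clipped rounds, and their residuals have operator norm at most $2^{1-\ell_0}\sqrt\tau$. Hence
\[
\|R(Y'-Y'')^T\|_*\le\sqrt{\ell_0}\,2^{1-\ell_0}\sqrt\tau\,\|Y'\|_F\le\sqrt\tau\,\|Y'\|_F .
\]
Altogether,
\begin{equation}\label{eq:G4}
\|R\hat\Xi^T\|_*\ge\gamma\|R(Y')^T\|_*-\gamma\sqrt\tau\,\|Y'\|_F-O\big(\sqrt{p\tau}\,\|\Xi\|_F\big).
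\end{equation}

\emph{Conclusion.} Combining \eqref{eq:Xi} and \eqref{eq:G1}--\eqref{eq:G4} with $2st\le s^2+t^2$ gives
\[
G(X,Y)\ge\tr N+2\gamma\|R(Y')^T\|_*-O(\gamma^2\|Y'\|_F^2)-O(m\tau).
\]
Let $a\ge\Lambda_K(R)/8$ be as in Proposition \ref{prop:weak}. The two middle terms sum to at least $\gamma(a-\delta\|R\|_F^2)/24-O(\gamma^2a)$. Fix $\gamma$ so that the last term is at most $\gamma a/48$, and set $c_1=\gamma/384$. Then
\begin{equation}\label{eq:G5}
G(X,Y)\ge\tr N+c_1\Lambda_K(R)-\delta\|R\|_F^2-O(m\tau).
\end{equation}

The upper left block of \eqref{eq:joint} shows that $\Lambda_j(X)\le\tr N+\Lambda_j(R)+O(m\tau)$ for every $j$. Since $\Lambda_m(R)\le4m\tau$, it follows that
\[
\tr N\ge\Lambda_m(X)-O(m\tau),\qquad \tr N+\Lambda_K(R)\ge\Lambda_K(X)-O(m\tau).
\]
The trace of the same block gives
\[
\|R\|_F^2\le\|\bar X\|_F^2-\tr N\le\OPT_m(X)+O(m\tau).
\]
Substituting these three bounds into \eqref{eq:G5} proves the assertion.
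\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $r\ge2C_1/c_1$ be a sufficiently large absolute integer. Put
\[
m_i=2^ik\quad(0\le i\le r),\qquad K=m_r,\qquad J=\lceil\log_2(2\mu)\rceil .
\]
Either $2^{-J}\le\eps$ or $2^JK\ge d$, so $\delta\le\eps$. Run the coders of Proposition \ref{prop:main} for $m=m_1,\dots,m_r$, and stack their outputs with weights $r^{-1/2}$. The total dimension is $O(kJ)$. If it exceeds $d$, use $y_t=x_t$ instead, which has zero error.

All $r$ bounds hold except with probability $O(re^{-c2^rkJ})$. For large $r$, this is at most $2^{-kJ}\le(2\mu)^{-k}$. Since $m_i=2(m_i-m_{i-1})$,
\[
\sum_{i=1}^rm_i\lambda_{m_i+1}(X)\le2\big(\Lambda_K(X)-\Lambda_k(X)\big).
\]
Proposition \ref{prop:gain} (ii) therefore gives
\begin{align*}
G(X,Y)&\ge\Lambda_k(X)+\Big(c_1-\frac{2C_1}r\Big)\big(\Lambda_K(X)-\Lambda_k(X)\big)-\eps\,\OPT_k(X)\\
&\ge\Lambda_k(X)-\eps\,\OPT_k(X).
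\end{align*}
By Proposition \ref{prop:gain} (i), this is the required bound on the error.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

The stream $\mathbf e_1,\dots,\mathbf e_k$ of coordinate vectors has rank $k$ and $\OPT_k=0$. So the relative guarantee forces $\ell\ge k$, which proves the theorem for $\mu<64$. From now on we assume $\mu\ge64$ and use only the additive guarantee. Put
\[
J=\lfloor\tfrac12\log_2\mu\rfloor-2\ge1,\qquad n=4kJ2^J .
\]
Then $n\le d$ and $\eps n\le kJ/2$.

Let $(I_t)$ be the Markov chain with $I_1=1$ that stays put or increases by one, each with probability $1/2$. Take it independent of the coder, and let $x_t=\mathbf e_{I_t}$ for $t\le n$. Then $\|X\|_F^2=n$. Let $\mathcal F_t$ be generated by $I_1,\dots,I_t$ and all the randomness of the coder.

\begin{lemma}\label{lem:past}
If $(w_t)$ is nonnegative and adapted to $(\mathcal F_t)$, then
\[
\E\sum_{s,t\le n}\mathbf 1(I_s=I_t)\,w_sw_t\le6\,\E\sum_{t\le n}w_t^2 .
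\]
\end{lemma}

\begin{proof}
For $s\le t$ we have $\P(I_t=I_s\mid\mathcal F_s)=2^{-(t-s)}$. Apply the Cauchy--Schwarz inequality, and then condition on $\mathcal F_s$:
\begin{align*}
\E[\mathbf 1(I_s=I_t)w_sw_t]&\le\big(\E[\mathbf 1(I_s=I_t)w_s^2]\big)^{1/2}\big(\E w_t^2\big)^{1/2}\\
&\le2^{-(t-s)/2}\,\frac{\E w_s^2+\E w_t^2}2 .
\end{align*}
The assertion follows because $1+2\sum_{j\ge1}2^{-j/2}<6$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Cut the stream into $4k2^J$ blocks of length $J$. The blocks are constant independently, each with probability $2^{1-J}$. So the number of constant blocks has mean $8k$ and variance at most $8k$. By Chebyshev's inequality, it is at least $k$ with probability at least $5/6$. The nonzero eigenvalues of $XX^T$ are the run lengths of the chain, so in that case $\Lambda_k(X)\ge kJ$. With $a=kJ/2$, the guarantee of the coder implies
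\[
\P\big(G(X,Y)\ge a\big)\ge\tfrac12-\tfrac16=\tfrac13 .
\]

On the other hand, put $S_t=a+\sum_{s\le t}|y_s|^2$ and $w_t=|y_t|/S_t$. Since $w_t^2\le S_{t-1}^{-1}-S_t^{-1}$, we have $\sum_tw_t^2\le1/a$. If $G(X,Y)\ge a$, then $2\sqrt\ell\,\|XY^T\|_F\ge S_n$, and so
\[
\frac1{4\ell}\le\frac{\|XY^T\|_F^2}{S_n^2}=\frac1{S_n^2}\sum_{s,t}\mathbf 1(I_s=I_t)\,y_s^Ty_t\le\sum_{s,t}\mathbf 1(I_s=I_t)\,w_sw_t .
\]
By Lemma \ref{lem:past} and Markov's inequality, this has probability at most $24\ell/a$. Hence $\ell\ge kJ/144\ge ck\log(2\mu)$.
\end{proof}

\appendix

\section{Auxiliary proofs}\label{app}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:gain}}]
Part (i) is the duality of the nuclear and operator norms. When $\ell\le d$, a singular value decomposition of $XY^T$ gives a maximizer that is an isometry. For (ii), let $\Phi_i$ be optimal for $Y_i$, and use the contraction $r^{-1/2}[\Phi_1,\dots,\Phi_r]$. For (iii), use the optimal contraction for the enlarged matrices, and note that $2x^T\Phi y-|y|^2\le|x|^2$.

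For (iv), the matrix of pieces is $XL$ for a matrix $L$ with orthonormal rows. If the pieces have codes $Y_0$, then $Y=Y_0L^T$, and all the claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:omf}}]
Part (ii) is the Sherman--Morrison formula, which also gives $b^TA'b=1-\omega$. Hence
\begin{align*}
W'A'(W')^T&=WAW^T+Whh^TW^T+Whe^T+eh^TW^T+(1-\omega)ee^T\\
&=WAW^T+xx^T-\omega ee^T ,
\end{align*}
which is (i). For (iii), let $L$ have columns $b/\sqrt\omega$. Then $W_t-W_s=RL^T$, and $LL^T=A_s^{-1}-A_t^{-1}$ by (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:threshold}}]
We show by induction that the columns of $U$ are eigenvectors of $C$ and that all eigenvalues of $C$ on $U^\perp$ are less than $\theta$. Adding $rr^T$ changes $C$ only on $U^\perp$. There the top eigenvalue stays below $\theta+\eta$, and by interlacing the others stay below $\theta$. So at most one pick restores the hypothesis. The eigenvalue of a pick never changes afterwards.
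\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gauss}}]
We use two facts about a standard Gaussian matrix $\Gamma_0$ \cite[Props.~10.1 and 10.3]{HMT}. First,
\[
\E\|S\Gamma_0T\|_{\op}\le\|S\|_{\op}\|T\|_F+\|S\|_F\|T\|_{\op}.
\]
Second, a function of $\Gamma_0$ that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $Lu$ with probability at most $e^{-u^2/2}$. Part (i) follows by taking $u=\sqrt{\ell_0}$, since $\E\|\Gamma\tilde Y\|_F^2=\|\tilde Y\|_F^2$.

The map $\Gamma\mapsto\|B\Gamma^T\|_*$ is $\|B\|_F$-Lipschitz. So for (ii), it suffices to show that $\E\|B\Gamma^T\|_*\ge\frac12\langle B,\Phi\rangle$. Take a singular value decomposition $B=\sum_is_iu_iv_i^T$, and put $\phi_i=|u_i^T\Phi v_i|$. Then
\[
\phi_i\le1,\qquad \sum_i\phi_i^2\le\ell_0,\qquad \sum_is_i\phi_i\ge\langle B,\Phi\rangle .
\]
The vectors $g_i=\Gamma v_i$ are independent with law $N(0,I/\ell_0)$. Let $H=I+\sum_i\phi_i^2g_ig_i^T$. The matrix $\sum_i\phi_iu_ig_i^TH^{-1/2}$ is a contraction, so
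\[
\|B\Gamma^T\|_*\ge\sum_is_i\phi_i\,g_i^TH^{-1/2}g_i .
\]
By convexity of $t^{-1/2}$, we have $H^{-1/2}\succeq(12I-H)/16$. Moreover,
\[
\E[g_i^THg_i]=1+\phi_i^2\Big(1+\frac2{\ell_0}\Big)+\frac1{\ell_0}\sum_{j\ne i}\phi_j^2\le4 .
\]
Thus $\E[g_i^TH^{-1/2}g_i]\ge1/2$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:half}}]
Any $F$ with $F+F^T=D$ equals $F_A(D)+S$ for a skew-symmetric $S$. We have $\langle F_A(D)A^{1/2},SA^{1/2}\rangle=\langle\Omega,S\rangle=0$, which gives the first claim.

Next, $\Omega=\int_0^\infty e^{-sA^{-1}}De^{-sA^{-1}}ds$ is monotone in $D$, and it equals $\tau I$ when $D=2\tau A^{-1}$. So $0\preceq D\preceq2\tau A^{-1}$ implies $\|\Omega\|_{\op}\le\tau$, and both remaining bounds follow.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:realize}}]
Put $\Sigma(s)=V^TV+s(F+F^T)$, so that $\Sigma(s)\succeq I/4$ on $[0,1]$. Solve the linear equation $\dot V(s)=V(s)\Sigma(s)^{-1}F$ with $V(0)=V$. The matrix $E(s)=V(s)^TV(s)-\Sigma(s)$ satisfies
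\[
\dot E=E\Sigma^{-1}F+F^T\Sigma^{-1}E,\qquad E(0)=0,
\]
so it vanishes identically. Hence $\|V(s)\Sigma(s)^{-1}\|_{\op}=\|\Sigma(s)^{-1/2}\|_{\op}\le2$, and we may take $Q=\int_0^1V(s)\Sigma(s)^{-1}ds$.
\end{proof}

\end{document}
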